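# Adaptive Complete Traceability Fingerprinting Codes Resistant to Averaging Attack and Adversarial Noise up to the Threshold 1/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary multimedia fingerprinting codes that identify every member of a coalition of at most $t$ users after an averaging attack, when an adversary changes a fraction $\tau$ of the coordinates. The rate of such codes vanishes for $\tau\ge 1/4$. We ask what is possible if the dealer sees each forged coordinate before choosing the next coordinate of the fingerprints. For every fixed $\tau<1/3$ we prove that the optimal rate of these adaptive codes is $(1-2\tau)\frac{\log_2 t}{2t}(1+o(1))$, where first the length and then $t$ tend to infinity. For $\tau\ge1/3$ at most four users can be served. For $\tau<1/4$ the same rate is achievable against an arbitrary linear attack with fixed unknown weights. The proofs do not give efficient algorithms.

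## 1 Introduction

A dealer who sells multimedia content can mark every copy with an individual watermark. A coalition of buyers may try to remove the marks by averaging their copies and adding noise. A code has complete traceability if the dealer can nevertheless name the whole coalition, whose size is not known in advance.

The model with adversarial noise goes back to [1]. Complete traceability is impossible under general linear attacks with noise of bounded Euclidean norm [2], but it is possible under the averaging attack [3]. Vorobyev [4] considered noise that changes a fraction $\tau$ of the coordinates. For $\tau<1/4$ and coalitions of size at most $t$ he obtained the rate $(1-2\tau)\frac{\log_2t}{6t}(1+o(1))$. The noiseless upper bound is $\frac{\log_2t}{2t}(1+o(1))$ [5]. The restriction $\tau<1/4$ is forced by the Plotkin bound.

These papers fix the code in advance. If the content is released in segments, the dealer can look at the forged version of one segment before marking the next, as in dynamic traitor tracing [6]. How much noise can then be tolerated, and at what rate? We answer this question for large $t$. The threshold moves to $1/3$, and for every fixed $\tau<1/3$ the optimal rate is asymptotically $1-2\tau$ times the noiseless one. Thus the normalized rate stays above $1/3$ all the way to the threshold and then drops to zero.

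For $t=1$ our problem is binary coding with feedback. Its threshold $1/3$ is due to Berlekamp [7] (see also [8, 9]), and its rate tends to zero as $\tau\to1/3$. For a coalition of known size and no noise, the problem is adaptive coin weighing, and Bshouty's algorithm [10] attains the rate $\frac{\log_2 t}{2t}(1+o(1))$. Coin weighing with wrong answers was studied in [11, 12]. In particular, [12] treats non-adaptive weighings with no bound on the number of counterfeit coins, and obtains the factor $1-2\tau$ for $\tau<1/4$ with a gap of $\log_23$ between the bounds. We know of no earlier result giving the optimal rate for $\tau\ge1/4$. Our main contribution is the construction; the upper bounds adapt known arguments.

Section 2 defines adaptive codes and gives the upper bounds. Section 3 proves the matching lower bound. Section 4 deals with linear attacks, and Section 5 lists open problems.

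## 2 Problem statement

We write $[M]=\{1,\dots,M\}$. A *coalition* is a nonempty set $I\subset[M]$ with $|I|\le t$, so there are at most $M^t$ coalitions. The vector $\boldsymbol\lambda_I\in\mathbb R^M$ equals $1/|I|$ on $I$ and $0$ elsewhere.

Let $\boldsymbol f_1,\dots,\boldsymbol f_n$ be orthonormal signals, with $\boldsymbol f_j$ supported on the $j$th segment of the content. In round $j$ the dealer chooses a *row* $\boldsymbol h_j\in\{0,1\}^M$ and adds $h_{ji}\boldsymbol f_j$ to the copy of user $i$. The coalition $I$, which is the same in all rounds, averages its copies and adds noise. By subtracting the host signal and projecting on $\boldsymbol f_j$, the dealer obtains an *answer* $y_j\in\mathbb R$. In the absence of noise the answer equals
$$\sigma_j(I)=\langle \boldsymbol h_j,\boldsymbol\lambda_I\rangle .$$

A *strategy* chooses each $\boldsymbol h_j$ as a function of $y_1,\dots,y_{j-1}$. We say that $I$ *agrees* in round $j$ if $y_j=\sigma_j(I)$, and has an *error* otherwise. Let $E_u(I)$ be the number of errors of $I$ in the first $u$ rounds. Given $T$, call $I$ *alive* at time $u$ if $E_u(I)\le T$.

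**Definition 1.** A strategy is an *adaptive Hamming $(t,T)$-code* if, for every sequence of answers, at most one coalition is alive at time $n$. It is an *adaptive Euclidean $(t,\delta)$-code* if, for every sequence of answers, at most one coalition satisfies $\sum_j(y_j-\sigma_j(I))^2\le\delta^2$.

The strategies that ignore the answers are the light complete traceability codes of [3, 4]. The largest values of $n^{-1}\log_2M$ for the two kinds of adaptive codes are denoted by $R^{\rm ad}_H(n,t,T)$ and $R^{\rm ad}_E(n,t,\delta)$.

The first part of the next proposition is Berlekamp's argument [7]. The second combines the Singleton argument with the dependence balance idea of Hekstra and Willems [13].

**Proposition 1.** *Suppose that an adaptive Hamming $(t,T)$-code of length $n$ for $M$ users exists.*

1. *If $T\ge\lfloor n/3\rfloor$, then $M\le4$.*
2. *If $n>2T$ and $M\ge t$, then*
$$t\log_2\lfloor M/t\rfloor\le\frac{n-2T}{2}\log_2\big(\pi e\,(t\ln(t+1)+1)\big).$$

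*Proof.* 1. Let $M\ge5$, and consider coalitions of size one. The first answer can be chosen so that three users agree. At most $3T+1$ rounds remain. The adversary answers with the majority bit of these three users as long as all of them are alive. Each such round adds at most one to their total number of errors.

If one of them reaches $T+1$ errors, the adversary continues with the other two, and agrees with the one that has more errors. These two finish with at most $(3T+1)-(T+1)=2T$ errors in total, and both stay alive.

2. Put $n'=n-2T$. Distinct coalitions $I,J$ must produce different noiseless answers in the first $n'$ rounds. Otherwise the adversary could follow $I$ for $T$ more rounds and $J$ for the last $T$ rounds.

Choose users $W_1,\dots,W_t$ independently and uniformly from $t$ disjoint sets of size $\lfloor M/t\rfloor$, and run the strategy on this coalition without noise. Let $X_{ji}=h_{j,W_i}$, $Y_j=\sum_iX_{ji}$ and $Y^j=(Y_1,\dots,Y_j)$. Measuring entropy in nats, we have $H(Y^{n'})=t\ln\lfloor M/t\rfloor$. Put
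$$\Delta_{ji}=\mathbb E[X_{ji}\mid Y^j]-\mathbb E[X_{ji}\mid Y^{j-1}],\qquad V_j=\mathbb E\operatorname{Var}(Y_j\mid Y^{j-1}).$$
Given $Y^{j-1}$, the bit $X_{ji}$ is a function of $W_i$. Hence Pinsker's inequality gives $2\,\mathbb E\Delta_{ji}^2\le \mathrm I(W_i;Y_j\mid Y^{j-1})$. Also $\sum_i\Delta_{ji}=Y_j-\mathbb E[Y_j\mid Y^{j-1}]$. By the Cauchy–Schwarz inequality, the chain rule and the independence of the $W_i$,
$$\sum_{j\le n'}V_j\le\frac t2\sum_{i}\mathrm I(W_i;Y^{n'})\le\frac t2H(Y^{n'})\le\frac t2\,n'\ln(t+1).$$
An integer random variable of variance $V$ has entropy at most $\frac12\ln(2\pi e(V+1/12))$. Applying this to each $H(Y_j\mid Y^{j-1})$ and using Jensen's inequality proves the claim. ∎

## 3 Lower bound on the rate of adaptive codes

**Theorem 1.** *For every fixed $0\le\tau<1/3$, both the lower and the upper limit of $R^{\rm ad}_H(n,t,\lfloor\tau n\rfloor)$ as $n\to\infty$ are equal to*
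$$\frac{(1-2\tau)\log_2t}{2t}\,(1+o(1)),\qquad t\to\infty .$$

**Corollary 1.** *If $\delta=o(\sqrt n)$, then both the lower and the upper limit of $R^{\rm ad}_E(n,t,\delta)$ as $n\to\infty$ are equal to $\frac{\log_2t}{2t}(1+o(1))$, $t\to\infty$.*

To obtain the corollary, round every answer to the nearest fraction with denominator at most $t$. Such fractions are at least $t^{-2}$ apart, so at most $4t^4\delta^2=o(n)$ errors remain. Theorem 1 now applies with any $\tau>0$. The upper bound is Proposition 1 with $T=0$.

The upper bound of Theorem 1 also follows from Proposition 1, so it remains to construct the codes. Coalitions that differ in many users will be separated by random rows that the adversary cannot foresee. The difficulty lies in coalitions that differ in a few users. A random row distinguishes them too rarely when $\tau\ge1/4$, so the rows have to be adapted to them. To reach $1/3$ we do this from the first round, when their common members are still unknown and hide the difference.

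We therefore use rows that have large rank over $\mathbb R$ but small rank modulo a prime. The residues of the averages then have few possible values, and the dealer can play against all of them at once. Decoding only a modular sum is an idea of Körner and Marton [14], and the small $p$-rank of hyperplane incidences is classical [15]. Since the unknown size of the coalition may be divisible by the prime, we cycle through many primes.

### 3.1 Parameters and auxiliary lemmas

Fix $0<\varepsilon\le(1-3\tau)/30$, and choose constants
$$B=\lceil12/\varepsilon\rceil,\qquad L=\lceil1/\varepsilon\rceil,\qquad K\ \text{ such that }\ \theta:=2^B\sqrt{B/K}\le(\varepsilon/14)^2 .$$
Throughout, $t$ is large in terms of $\varepsilon$, and $n$ is large in terms of $t$. Put $T=\lfloor\tau n\rfloor$, $\rho=1-2\tau-14\varepsilon$ and
$$M=\lfloor t^{\rho n/(2t)}\rfloor,\qquad m=\lceil(\rho+4\varepsilon)n\rceil,\qquad k=\lceil t^{1-\varepsilon}\rceil,\qquad N=2^{Lt}M^k .$$
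Note that $\ln N\le nt^{-\varepsilon/2}$. Since $\varepsilon$ can be arbitrarily small, it suffices to construct an adaptive Hamming $(t,T)$-code for these $M$ users.

Let $d(I,J)$ be the Hamming distance between $\boldsymbol\lambda_I$ and $\boldsymbol\lambda_J$. Distinct coalitions are *close* if $d(I,J)\le K$, and *far* otherwise.

For a field $\mathbb F$, a vector $\boldsymbol x\in\mathbb F^B$ and $S\subset[B]$, put $\boldsymbol x(S)=\sum_{a\in S}x_a$. Call $S$ *proper* if $\emptyset\ne S\ne[B]$. The first lemma replaces Berlekamp's splitting of three messages. Its proof follows the linearity test of Blum, Luby and Rubinfeld [16].

**Lemma 2.** *Consider a finite family of pairs and triples of vectors in $\mathbb F^B$. Suppose that every vector has coordinate sum $1$, and that the vectors within each pair or triple are distinct. Give the pairs nonnegative weights with sum $w_2$, and the triples nonnegative weights with sum $w_3$. Let the mass $\mu(\boldsymbol x)$ be the total weight of the pairs and triples containing $\boldsymbol x$. Then there is a proper set $S$ such that for every $y\in\mathbb F$*
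$$\mu\{\boldsymbol x:\boldsymbol x(S)\ne y\}\ge w_3+w_2/2 .$$

*Proof.* Put $w=w_3+w_2/2$, and assume that $w>0$. The total mass is $3w_3+2w_2\ge3w$, and no vector has mass greater than $w_3+w_2$.

Suppose that for every $S\subset[B]$ there is a value $f(S)$ with $\mu\{\boldsymbol x:\boldsymbol x(S)\ne f(S)\}<w$. If $S,S'$ are disjoint, some vector avoids the three exceptional sets of $S$, $S'$ and $S\cup S'$. Hence $f(S\cup S')=f(S)+f(S')$, and so $f(S)=\boldsymbol z(S)$ for some $\boldsymbol z\in\mathbb F^B$.

Every $\boldsymbol x\ne\boldsymbol z$ satisfies $\boldsymbol x(S)\ne\boldsymbol z(S)$ for at least half of the sets $S$. Averaging over $S$ gives
$$w>\tfrac12\big(3w_3+2w_2-\mu(\boldsymbol z)\big)\ge w,$$
a contradiction. So some $S$ satisfies the required inequality. It is proper, because $\boldsymbol x(\emptyset)$ and $\boldsymbol x([B])$ do not depend on $\boldsymbol x$. ∎

The second lemma is the standard multiplicative weights argument [17].

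**Lemma 3.** *Consider at most $e^{\varepsilon^2n}$ experts and at most $n$ rounds, in each of which every expert receives a score in $[-1,2]$. Suppose that in every round, for every probability distribution on the experts, the dealer has a move that makes the mean score at least $-\varepsilon$ whatever the answer is. Then the dealer can keep the total score of every expert at least $-6\varepsilon n$ at all times.*

*Proof.* Give an expert with total score $z$ the weight $e^{-\varepsilon z}$, and play the move for the normalized weights. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, one round multiplies the sum of the weights by at most $1+5\varepsilon^2$. Hence no weight exceeds $e^{6\varepsilon^2n}$. ∎

All our rows come from colourings $c:[M]\to[B]$. Given $c$, the dealer selects a proper set $S$ and uses the indicator of $c^{-1}(S)$ as the row. For a vector $\boldsymbol v$, let $c(\boldsymbol v)$ be the vector of its sums over the $B$ colour classes. The noiseless answer of $I$ is then $c(\boldsymbol\lambda_I)(S)$.

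We say that $c$ *separates* two coalitions if their noiseless answers differ for every proper $S$. A random colouring is *balanced* if the users are coloured independently and every colour has probability between $1/(2B)$ and $2/B$.

We use the Erdős–Littlewood–Offord inequality [18]: a linear combination of $s$ independent fair bits with nonzero real coefficients takes any given value with probability at most $\binom s{\lfloor s/2\rfloor}2^{-s}\le(s+1)^{-1/2}$.

**Lemma 4.** *Let $c$ be a balanced random colouring.*

1. *For a nonzero vector $\boldsymbol v$ over any field, $\Pr(c(\boldsymbol v)=\boldsymbol 0)\le2/B$.*
2. *Two far coalitions are separated with probability at least $1-\theta$.*

*Proof.* 1. Fix the colours of all users except one user $i$ with $v_i\neq0$. At most one colour of $i$ gives $c(\boldsymbol v)=\boldsymbol 0$.

2. Fix a proper $S$. The entries of the row are independent, and each takes both values with probability at least $1/(2B)$. So each entry can be generated as a fair bit with probability $1/B$, and as some other bit otherwise. Choose $K$ users in the support of $\boldsymbol\lambda_I-\boldsymbol\lambda_J$, and let $s\sim\mathrm{Bin}(K,1/B)$ count those who receive fair bits. The two answers coincide with probability at most
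$$\mathbb E(s+1)^{-1/2}\le\big(\mathbb E(s+1)^{-1}\big)^{1/2}\le\sqrt{B/K}.$$
Now sum over $S$. ∎

### 3.2 The first stage

Put
$$P=\lceil\ln^2t\rceil,\qquad r=\lceil\ln\ln t\rceil,\qquad b=P^{r-1},\qquad D=(3P)^r/r! .$$
Then $b\le(2P)^r=t^{o(1)}$. Since $P\le e^{2r}+1$, we also have
$$\frac{D\ln(2P)}{b}=\frac{3^rP\ln(2P)}{r!}\to0,\qquad t\to\infty.\tag{1}$$
Let $n_1$ be the largest multiple of $b$ not exceeding $n-T$. Then $n_1-T\ge m$.

**Lemma 5.** *The dealer has a strategy for the first $n_1$ rounds that guarantees the following.*

- **(A)** *At most $N$ coalitions are alive at time $n_1$.*
- **(B)** *If $I,J$ are far and alive at time $n_1$, then $E_{n_1}(I)+E_{n_1}(J)\ge n_1-m-3\varepsilon n$.*
- **(C)** *If $I,J$ are close, then $E_{n_1}(I)+E_{n_1}(J)\ge n_1/2-7\varepsilon n$.*
- **(D)** *Any three distinct coalitions at pairwise distances at most $2K$ have at least $n_1-12\varepsilon n$ errors in total at time $n_1$.*

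*Proof.* This is a game of finite length with perfect information. By backward induction, either the dealer has the required strategy, or the adversary has a deterministic strategy that defeats every sequence of rows. So it suffices to fix a deterministic adversary, whose answers depend on the rows played so far, and to find a randomized dealer who succeeds with positive probability. This reduction is taken from Spencer [19].

*The colourings.* Divide the $n_1$ rounds into blocks of length $b$. Assign the primes of $(P,2P]$ to the blocks in cyclic order.

Consider a block with prime $p$. Assign pairwise non-proportional nonzero vectors $\boldsymbol\ell_j\in\mathbb F_p^r$ to its rounds $j$, which is possible because $b\le p^{r-1}$. Fix a map $\chi:\mathbb F_p\to[B]$ whose fibres differ in size by at most one. Draw a uniformly random map $g:[M]\to\mathbb F_p^r$, independently for each block. In round $j$ use the colouring
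$$c_j(i)=\chi(\langle\boldsymbol\ell_j,g(i)\rangle).$$
Each $c_j$ is balanced. We will use Hoeffding's inequality [20] in the following form.

$(*)$ A sum of at most $n/b$ independent variables with values in $[0,b]$, whose expectation is at most $\varepsilon n$, exceeds $2\varepsilon n$ with probability at most $e^{-2\varepsilon^2n/b}$.

*The choice of the sets $S_j$.* Let $\mathcal V_p$ be the space of functions $\mathbb F_p^r\to\mathbb F_p$ given by polynomials of total degree at most $p-1$. Its dimension is $\binom{p-1+r}{r}\le D$. Every function on $\mathbb F_p$ is a polynomial of degree at most $p-1$. Hence the indicator $\varphi_{j,a}$ of the set $\{\boldsymbol z:\chi(\langle\boldsymbol\ell_j,\boldsymbol z\rangle)=a\}$ lies in $\mathcal V_p$.

A *profile* for the block is either the symbol $\bot$ or a linear functional $\pi:\mathcal V_p\to\mathbb F_p$ with $\pi(1)=1$. In round $j$, a profile $\pi\ne\bot$ defines the vector
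$$\boldsymbol x_j(\pi)=(\pi(\varphi_{j,a}))_{a\in[B]}\in\mathbb F_p^B,$$
whose coordinate sum is $1$. The profile of a coalition $I$ is $\bot$ if $p$ divides $|I|$. Otherwise it is
$$\pi(\varphi)=|I|^{-1}\sum_{i\in I}\varphi(g(i)),$$
and then $\boldsymbol x_j(\pi)$ is the reduction of $c_j(\boldsymbol\lambda_I)$ modulo $p$.

An *expert* assigns either an ordered pair of profiles to every block, or an ordered triple of profiles to every block. There are at most $2((2P)^D+1)^{3n/b}$ experts. By (1), this is at most $e^{\varepsilon^2n}$. Round $j$ is *regular* for an expert if none of its current profiles is $\bot$ and their vectors $\boldsymbol x_j(\pi)$ are distinct.

Let $\bar y_j\in\mathbb F_p$ be the residue of $y_j$ if $y_j$ is a fraction with denominator prime to $p$, and let $\bar y_j=0$ otherwise. In a regular round, the score of an expert is the number of its profiles with $\boldsymbol x_j(\pi)(S_j)\ne\bar y_j$, minus $1$ for a triple and minus $1/2$ for a pair. In other rounds the score is zero.

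By Lemma 2, for every distribution on the experts some proper set $S_j$ makes the mean score nonnegative for all answers. The dealer chooses the sets $S_j$ by Lemma 3, so every expert finishes with total score at least $-6\varepsilon n$. The dealer is now fully described. We show that each of (A)–(D) holds with probability tending to $1$ as $n\to\infty$.

*Properties (C) and (D).* Every pair or triple of coalitions defines an expert through its profiles. If the profile $\pi\neq\bot$ of $I$ has $\boldsymbol x_j(\pi)(S_j)\ne\bar y_j$, then $I$ has an error in round $j$. So it remains to count regular rounds.

Let $0<d(I,J)\le2K$. The interval $(P,2P]$ contains $\Omega(\ln^2t/\ln\ln t)$ primes, and at most $2\log_2t$ of them divide $|I||J|$. For every other prime, the vector $\boldsymbol\lambda_I-\boldsymbol\lambda_J$ is nonzero modulo $p$, as one sees at any user in the symmetric difference of $I$ and $J$. By Lemma 4, the expected number of irregular rounds for the pair is at most $\varepsilon n$.

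The number of irregular rounds depends on the pair only through $|I|$, $|J|$ and $\boldsymbol\lambda_I-\boldsymbol\lambda_J$. These data take at most $t^2(4M)^{2K}\le e^{\varepsilon^2n/b}$ values. By $(*)$, with probability tending to $1$ every such pair has at most $2\varepsilon n$ irregular rounds. Then every triple in (D) has at most $6\varepsilon n$ irregular rounds.

Consequently a close pair has at least $(n_1-2\varepsilon n)/2-6\varepsilon n$ errors, and a triple in (D) has at least $n_1-6\varepsilon n-6\varepsilon n$ errors.

*Property (A).* We first prove an anticoncentration bound. Fix $k$ users, $a\ge1$ rounds of one block, and a proper set for each of these rounds. We claim that the $a$ row sums over these users take prescribed values with probability at most $\kappa^a$, where $\kappa=t^{-1/2+\varepsilon}$.

The $a$ entries of user $i$ are $\psi_1(g(i)),\dots,\psi_a(g(i))$ for certain nonconstant functions $\psi_s:\mathbb F_p^r\to\{0,1\}$. These functions are pairwise independent under the uniform distribution, because the $\boldsymbol\ell_j$ are pairwise non-proportional. After centring they are orthogonal and nonzero. Hence $1,\psi_1,\dots,\psi_a$ are linearly independent over $\mathbb R$.

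Put $Q=p^r$. The numbers of our $k$ users mapped to the $Q$ points are distributed as independent Poisson variables of mean $k/Q$, conditioned to have sum $k$. The conditioning event has probability at least $1/(e\sqrt k)$, and each Poisson variable takes any value with probability at most $\sqrt{Q/k}$. The prescribed sums and the total $k$ give $a+1$ independent linear equations, which determine some $a+1$ of the variables from the others. So the probability in question is at most
$$e\sqrt k\,(Q/k)^{(a+1)/2}\le\big(eQ/\sqrt k\big)^a\le\kappa^a,$$
as claimed.

Let $\mathcal L_u$ be the set of coalitions that agree in at least $m$ of the first $u$ rounds. Call a sequence of coalitions *spread* if each has at least $k$ members outside the union of the preceding ones. We show that $\mathcal L_{n_1}$ is unlikely to contain a spread sequence of length $L$.

Fix a spread sequence $I_1,\dots,I_L$, sets of rounds $A_1,\dots,A_L$ of size at least $m$, and proper sets $S_1,\dots,S_{n_1}$. There are at most $M^{tL}2^{(L+B)n}$ such choices. If each $I_s$ agrees in the rounds of $A_s$, then
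$$\sigma_j(I_s)=\sigma_j(I_{s'})\quad\text{for all } s'<s \text{ and } j\in A_s\cap A_{s'}.\tag{2}$$
Put $C_s=A_s\cap(A_1\cup\dots\cup A_{s-1})$, so that $\sum_s|C_s|\ge Lm-n$.

Choose $k$ members of $I_s$ outside the preceding coalitions, and condition on the values of the maps $g$ at all other users. This decides the equations (2) with smaller index $s$. The equations with index $s$ prescribe the row sums over the chosen users in the rounds of $C_s$. By the claim and the independence of the blocks, they hold with conditional probability at most $\kappa^{|C_s|}$.

The union bound now gives probability at most
$$M^{tL}2^{(L+B)n}\kappa^{Lm-n}\le\big(2^{L+B}t^{-1/2}\big)^n\to0.\tag{3}$$
Here we used
$$\rho L/2-(1/2-\varepsilon)\big(L(\rho+4\varepsilon)-1\big)\le1/2-\varepsilon L\le-1/2 .$$

Outside this event, take a maximal spread sequence in $\mathcal L_{n_1}$. Its union has fewer than $Lt$ users, and every coalition of $\mathcal L_{n_1}$ has fewer than $k$ members outside this union. Thus $|\mathcal L_{n_1}|\le N$. Since $n_1-T\ge m$, all coalitions alive at time $n_1$ lie in $\mathcal L_{n_1}$. This proves (A).

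*Property (B).* Let $u\le n_1$ be a multiple of $b$. The set $\mathcal L_u$ is determined by the maps $g$ of the first $u/b$ blocks, so it is independent of all later colourings. Condition on these maps, and suppose that $|\mathcal L_u|\le N$. By Lemma 4 and $(*)$, except with probability $N^2e^{-2\varepsilon^2n/b}$, every far pair in $\mathcal L_u$ is separated in all but $2\varepsilon n$ of the rounds $u+1,\dots,n_1$.

We have $nN^2e^{-2\varepsilon^2n/b}\to0$ and $\mathcal L_u\subset\mathcal L_{n_1}$. So with probability tending to $1$ this conclusion holds for all such $u$ at once.

Let $I,J$ be far and alive at time $n_1$. Let $u$ be the first multiple of $b$ with $I,J\in\mathcal L_u$. One of them agrees in fewer than $m+b$ of the first $u$ rounds, so it has more than $u-m-b$ errors there. Every later round that separates them adds an error to at least one of them. Their total is therefore at least $n_1-m-b-2\varepsilon n$, which proves (B). ∎

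### 3.3 The second stage

The dealer now has a short list of candidates. At each time, form a graph on the alive coalitions by joining close pairs. The *targets* of the next round are:

- the far pairs of alive coalitions;
- the *isolated pairs*, that is, the components of the graph with two vertices;
- the connected triples of vertices of the graph.

The *gain* of a target is the number of its members that have an error in this round.

**Lemma 6.** *For every probability distribution on the targets, there is a row for which the mean gain is at least $1-\varepsilon$ whatever the answer is.*

*Proof.* Divide the targets other than far pairs into groups. All triples form one group, and each isolated pair forms a group of its own. Members of targets in different groups lie in different components, so they are far. Let $w_\gamma$ be the weight of group $\gamma$, let $w=\sum_\gamma w_\gamma$, and let $\gamma^*$ be a heaviest group.

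Take a uniformly random colouring $c$, and define three random variables.

- $Z_1$ is the weight of the targets in $\gamma^*$ whose members do not have distinct vectors $c(\boldsymbol\lambda_I)$.
- $Z_2$ is the weight of the far pairs that are not separated.
- $Z_3$ is the probability that two independently drawn targets lie in different groups, and that some member of one is not separated from some member of the other.

By Lemma 4,
$$\mathbb E\big(Z_1+Z_2+2\sqrt{Z_3}\big)\le6/B+\theta+6\sqrt\theta\le\varepsilon .$$
Fix a colouring with $Z_1+Z_2+2\sqrt{Z_3}\le\varepsilon$.

Choose a proper set $S$ for which $\gamma^*$ contributes at least $w_{\gamma^*}-Z_1$ to the mean gain for every answer. For the group of triples this is Lemma 2 over $\mathbb Q$. For an isolated pair, let $S$ consist of one colour in which the two vectors differ. If there is no such colour, or if there are no groups, any proper $S$ will do. In all cases the far pairs contribute at least $1-w-Z_2$.

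Fix an answer, and call a target *hit* if one of its members agrees. Let $x_\gamma$ be the weight of the hit targets in group $\gamma$, let $x=\sum_\gamma x_\gamma$, and let $\gamma'$ maximize $x_\gamma$. Two coalitions that both agree are not separated. Therefore
$$(x-x_{\gamma'})^2\le\sum_\gamma x_\gamma(x-x_\gamma)\le Z_3 .$$
A target that is not hit has gain at least $2$. So the groups other than $\gamma'$ contribute at least $2(w-w_{\gamma'}-\sqrt{Z_3})$.

If $\gamma'\ne\gamma^*$, then $w_{\gamma'}\le w/2$, and this contribution is at least $w-2\sqrt{Z_3}$. If $\gamma'=\gamma^*$, we add the contribution of $\gamma^*$ and get at least $w-Z_1-2\sqrt{Z_3}$. Together with the far pairs, the mean gain is at least $1-\varepsilon$. ∎

*Proof of Theorem 1.* The dealer plays the first $n_1$ rounds according to Lemma 5. In the remaining rounds, the experts are the pairs and triples of coalitions alive at time $n_1$. By (A), there are at most $2N^3\le e^{\varepsilon^2n}$ of them. An expert scores its gain minus $1$ when it is a target, and zero otherwise.

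By Lemmas 6 and 3, the dealer can ensure the following at all times: if an expert has been a target in $s$ rounds, then its members have received at least $s-6\varepsilon n$ errors in those rounds.

Suppose that distinct coalitions $I,J$ are alive at time $n$. Then $E:=E_n(I)+E_n(J)\le2T$. If they are far, they are a target throughout the second stage, and (B) gives
$$E\ge n-m-9\varepsilon n\ge2\tau n+\varepsilon n-1>2T .$$

Suppose that they are close. Let $u\ge n_1$ be the first time at which they form an isolated pair, and put $u=n$ if there is no such time. They are a target in all rounds after $u$. Recall that $n-3T\ge30\varepsilon n$.

If $u=n_1$, then (C) and $n_1\le n-T$ give
$$E\ge n-n_1/2-13\varepsilon n\ge(n+T)/2-13\varepsilon n>2T .$$

If $u>n_1$, then at time $u-1$ some third alive coalition $J'$ is close to $I$ or to $J$. The triple $I,J,J'$ has pairwise distances at most $2K$, and it has been a target since time $n_1$. By (D), it has at least $u-1-18\varepsilon n$ errors at time $u-1$. At most $T$ of these belong to $J'$. Adding the rounds after $u$, we get
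$$E\ge(u-1-18\varepsilon n-T)+(n-u-6\varepsilon n)=n-T-24\varepsilon n-1>2T .$$

Each case is a contradiction, so the strategy is an adaptive Hamming $(t,T)$-code. Its rate tends to $\rho\log_2t/(2t)$ as $n\to\infty$. ∎

## 4 Linear attacks

Now let the coalition use any *weight vector*, that is, a nonnegative vector $\boldsymbol\lambda$ with sum $1$ and at most $t$ nonzero entries. The vector is unknown to the dealer and is the same in all rounds. The noiseless answers are $\langle\boldsymbol h_j,\boldsymbol\lambda\rangle$, and at most $T$ of them are changed.

**Theorem 7.** *For every fixed $0\le\tau<1/4$, the asymptotic formula of Theorem 1 also holds for adaptive codes that must determine the support of an arbitrary weight vector. At the same rate the dealer can determine the vector itself.*

*Proof.* The averaging attack is a linear attack, so Proposition 1 gives the upper bound. For the lower bound, take $\varepsilon\le(1-4\tau)/30$ and the parameters of Section 3.1. Fix a deterministic adversary as in Lemma 5, and let all $n$ rows be independent and uniformly random.

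A real vector $\boldsymbol v$ with a given support of size at most $2t$ matters to us only through the set of binary vectors on that support that are orthogonal to $\boldsymbol v$. There are at most $2^{2^{2t}}$ such sets. So a union bound over real coefficients costs a factor independent of $n$.

Let $\mathcal L_u$ be the family of supports of the weight vectors that agree in at least $m$ of the first $u$ rounds. The following statements hold with probability tending to $1$.

1. Every nonzero $\boldsymbol v$ with at most $K$ nonzero entries has $\langle\boldsymbol h_j,\boldsymbol v\rangle\ne0$ in at least $(1/2-\varepsilon)n$ rounds. Indeed, each round has this property with probability at least $1/2$, and there are at most $M^K\le e^{\varepsilon^2n}$ supports. So Hoeffding's inequality applies.

2. We have $|\mathcal L_n|\le N$. This follows as in the proof of (A). The $k$ new members of $I_s$ have nonzero weights, so by the Erdős–Littlewood–Offord inequality each round of $C_s$ satisfies (2) with conditional probability at most $k^{-1/2}\le\kappa$. Thus (3) holds up to a factor independent of $n$.

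3. For every $u$, every $\boldsymbol v$ with more than $K$ nonzero entries that is supported in the union of two sets of $\mathcal L_u$ is orthogonal to at most $2\varepsilon n$ of the rows after time $u$. These rows are independent of $\mathcal L_u$, and each is orthogonal to $\boldsymbol v$ with probability at most $K^{-1/2}\le\varepsilon$. So the claim follows from statement 2 and Hoeffding's inequality, as in the proof of (B).

Suppose that two distinct weight vectors have at most $T$ errors each. If they differ in at most $K$ entries, statement 1 gives them at least $(1/2-\varepsilon)n>2T$ errors in total.

Otherwise, let $u$ be the first time at which both have agreed at least $m$ times. Such a time exists because $n-T\ge m$. One of them has $u-m$ errors at that time. By statement 3 their total is at least $n-m-2\varepsilon n>2T$. Both cases are impossible. ∎

## 5 Conclusion

We have found the first-order rate of adaptive complete traceability codes for the averaging attack, for every fixed fraction of errors and large $t$. It is $(1-2\tau)\frac{\log_2t}{2t}$ for $\tau<1/3$ and zero for $\tau\ge1/3$. Our strategy is obtained by backward induction, and it uses feedback after every round. It would be useful to reach the same rate in polynomial time, or with a bounded number of feedback rounds.

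For linear attacks we obtained the optimal rate only for $\tau<1/4$. The first stage of our construction needs the weights to be nonzero modulo most of the primes used, and a coalition that chooses its own weights can prevent this. We do not know whether linear attacks are strictly stronger than averaging when $\tau$ is close to $1/3$.
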